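# Learning a Chaotic Flow from Noisy Data Takes an Exponentially Long Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a differential equation from one long, noisy trajectory is a basic task in machine learning, and chaotic flows are its standard benchmarks. Polynomial learning rates are known when noise drives the dynamics, or when the sampling becomes dense. For a deterministic flow measured at a fixed rate with a fixed noise level, the theory offers consistency results, and the achievable rate has remained open.

We show that this rate is logarithmic. Take any flow with a hyperbolic attractor or a horseshoe, any $C^s$ neighborhood of it, any sampling interval and any positive level of Gaussian noise. The minimax error for learning the one-step map from $n$ observations lies between constant multiples of $(\log n)^{-40s-81}$ and $(\log\log n/\log n)^s$. The lower bound holds for typical initial states, and for systems that noiseless samples would determine at a polynomial rate. The proof shows that chaos creates small delays which the observer cannot see, and that these delays hide fine variations in the speed of the flow.

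## 1 Introduction

In system identification, one observes a process for some time and tries to recover the law that governs it. Sparse regression [BPK16], reservoir computing [PHG+18] and neural differential equations [CRBD18] are widely used for this purpose, and they are routinely tested on chaotic flows.

In the most common situation, the law is deterministic and all the noise is in the measurements. Statistical theory is thin there. Several procedures are known to be consistent [SA09, MMNP15], but guarantees beyond consistency are largely missing; see the survey [MMP15].

Two intuitions compete. The first is that regressing one observation on the previous one is an errors-in-variables problem, and such problems have logarithmic rates under Gaussian noise [FT93]. The second is that all observations measure the same hidden initial state, so a learner who combines many of them might do much better. The classical lower bounds do not decide the matter, because they need independent hidden states.

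We settle the question for uniformly hyperbolic flows. Fix a dimension $d$, an integer $s\ge2$, a noise level $\sigma>0$ and a sampling interval $\Delta>0$, all known to the learner.

**Definition 1.1 (Learning a flow).** A *system* is a pair $(X,\mu)$. Here $X$ is a vector field on $\mathbb R^d$ with finite $C^s$ norm and flow $\Phi^t$, and $\mu$ is an invariant probability measure supported in $Q=(-1,1)^d$. Write $F=\Phi^\Delta$. The learner sees

$$y_t=x_t+\sigma\xi_t\qquad(0\le t\le n),$$

where $x_0\sim\mu$, $x_{t+1}=F(x_t)$, and the $\xi_t$ are independent standard Gaussian vectors. The *risk* of an estimator $\hat F$ is $\mathbb E\int|\hat F-F|\,d\mu$.

Learning can fail simply because the sampled orbit misses part of the support of $\mu$. To exclude this, let $\mu_n$ be the empirical measure of $x_0,\dots,x_{n-1}$. We call the system *explored at time $n$* if

$$\mathbb E\,W_1(\mu_n,\mu)\le n^{-\beta},\qquad \beta=\frac1{20(d+1)},$$

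where $W_1$ is the Wasserstein distance. For such a system, Lipschitz interpolation of noiseless samples has risk $O(n^{-\beta})$.

### 1.1 Bowen's Theorem

A *chaotic set* is a compact, locally maximal, transitive hyperbolic set that contains no equilibrium and is not a single periodic orbit. Examples are horseshoes and nontrivial hyperbolic attractors. Under a $C^1$-small perturbation of the field, a chaotic set has a continuation that is again chaotic, and an attractor remains an attractor [FH19].

Let $\Sigma$ be the set of two-sided infinite walks on a finite directed graph, and let $S$ be the shift. A function $f$ on $\Sigma$ is *Hölder* if, for some $\vartheta<1$, we have $|f(\omega)-f(\omega')|\le C\vartheta^j$ whenever $\omega_i=\omega'_i$ for $|i|<j$.

**Theorem 1.2 ([Bow73, BR75]).** *For every chaotic set $\Lambda$ of a $C^2$ flow, there are a mixing shift $\Sigma$ and Hölder maps $\pi:\Sigma\to\Lambda$ and $r:\Sigma\to(0,\infty)$ with*

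$$\Phi^{r(\omega)}(\pi\omega)=\pi(S\omega).$$

*The map $(\omega,u)\mapsto\Phi^u(\pi\omega)$, for $0\le u<r(\omega)$, is finite-to-one and onto $\Lambda$.*

Let $\nu$ be the Gibbs measure of a Hölder potential on $\Sigma$, and put $\bar r=\int r\,d\nu$. A *Gibbs measure on $\Lambda$* is the law of

$$\Phi^{v\,r(\omega)}(\pi\omega),\qquad \omega\sim r\nu/\bar r,\quad v\text{ independent and uniform on }[0,1].\tag{1.1}$$

If $\Lambda$ is an attractor, its *physical measure* describes Lebesgue-almost every orbit in the basin. This measure is a Gibbs measure [BR75].

### 1.2 A Clock That Slips – A Motivating Example

Consider a point moving around a circle, with a speed that carries a tiny ripple of frequency $m$. A long observation determines the period and the phase very accurately. The learner then knows where each sample lies relative to the ripple, and can recover the ripple by averaging.

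Now suppose that the point sometimes chooses between two routes, one of which takes $\pi/m$ longer. Noise leaves the learner slightly unsure about each choice. Whether a sample falls on a crest or in a trough depends on the parity of the number of long routes taken, and the parity of $k$ uncertain bits is exponentially hard to predict.

We will find such pairs of routes near every chaotic flow. Two difficulties make the real problem harder than this example. The delays are not all equal, and each delay shifts every later observation, so the learner can try to measure it directly.

### 1.3 Informal Statements of Main Theorems

Our first theorem gives two flows that a noisy trajectory cannot tell apart.

**Theorem 1.3.** *In every $C^s$ neighborhood of a flow with a chaotic set, and for all large $n$, there are two explored systems with the following properties. Their one-step maps differ by at least $c(\log n)^{-40s-81}$ on average, and their observations $y_0,\dots,y_n$ have total variation distance $O(1/n)$.*

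Our second theorem draws the consequence for learning.

**Theorem 1.4.** *Over the explored systems in any such neighborhood, the minimax risk is $(\log n)^{-\Theta(s)}$. Thus accuracy $\alpha$ needs a trajectory of length $\exp(\alpha^{-\Theta(1/s)})$.*

The formal statements are Theorems 3.1 and 4.1.

### 1.4 Other Related Work

Inference for deterministic chaos under measurement noise goes back at least to Berliner [Ber92]. Steinwart and Anghel [SA09] proved consistency for forecasting. McGoff, Mukherjee, Nobel and Pillai [MMNP15] proved consistency of maximum likelihood.

The closest lower bounds are those of Schötz and Siebel [SS24] for nonparametric estimation of differential equations. They are polynomial, and Schötz [Sch24] gives estimators for designs with dense sampling or many short trajectories. Polynomial rates also hold when the state is observed exactly and noise enters the dynamics [ZT22]; see also [KVR26].

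We use three earlier ideas.

- Lalley [Lal99] and Lalley and Nobel [LN06] observed that two orbits which are asymptotic in both time directions cannot be perfectly distinguished in Gaussian noise. Their conclusion concerns the state of a known system. It does not limit how fast the law can be learned.
- Cancellation between branches with different travel times is the mechanism behind Dolgopyat's mixing estimates [Dol98]. We need it after conditioning on observations that themselves depend on the travel times.
- Our upper bound uses the moment correction of polynomial errors-in-variables regression [CS98].

## 2 Further Background: Gibbs Measures and Gaussians

Write $R_q(\omega)$ for the time of the $q$-th return, so that $R_0=0$ and $R_{q+1}-R_q=r\circ S^q$ for $q\in\mathbb Z$. A Gibbs measure $\nu$ with potential $\phi$ gives positive mass to every admissible word. It also has the following standard properties.

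**(G1) Mixing** [Bow75]. If an event $A$ depends on coordinates $\le0$ and an event $B$ on coordinates $\ge j$, then
$$|\nu(A\cap B)-\nu(A)\nu(B)|\le C\vartheta^j\nu(A)\nu(B).$$
Correlations of Hölder functions decay exponentially.

**(G2) Conditional laws** [Rue78]. Given the coordinates outside a finite set, the probabilities of two admissible completions $\omega,\omega'$ have ratio
$$\exp\sum_{q\in\mathbb Z}\big(\phi(S^q\omega)-\phi(S^q\omega')\big).$$

**(G3) Concentration** [CG12]. For $q\ge1$, we have $\nu(|R_q-q\bar r|>u)\le2e^{-cu^2/q}$.

We also need Gaussians with complex means. Let $\gamma$ be the density of $N(0,\sigma^2I)$ in any dimension, extended analytically. Completing the square gives

$$\|\gamma(\cdot-w)\|_1=e^{|\operatorname{Im}w|^2/2\sigma^2}.\tag{2.1}$$

If $w_0$ is real and $|w-w_0|\le1$, Cauchy's estimate along a complex line then gives

$$\|\gamma(\cdot-w)-\gamma(\cdot-w_0)\|_1\le C|w-w_0|,\tag{2.2}$$

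with $C$ independent of the dimension.

## 3 Chaos Hides the Speed of a Flow

This section proves our main theorem.

**Theorem 3.1.** *Let $X^*$ have finite $C^s$ norm and a chaotic set $\Lambda^*\subset Q$, and let $\varsigma>0$. There are $c,C>0$ such that, for all large $n$, there are systems $(X_\pm,\mu_\pm)$ with the following properties.*

1. *$\|X_\pm-X^*\|_{C^s}\le\varsigma$, and $\mu_\pm$ is a Gibbs measure on the continuation of $\Lambda^*$. If $\Lambda^*$ is an attractor, $\mu_\pm$ is the physical measure.*
2. *Both systems are explored at time $n$.*
3. *There is a probability measure $\mu$ with $\mu_\pm\ge\mu/2$ and*
$$\int|F_+-F_-|\,d\mu\ge c(\log n)^{-40s-81}.$$
4. *The two laws of $(y_0,\dots,y_n)$ have total variation distance at most $C/n$.*

By rescaling time we assume $\Delta=1$. Constants may depend on everything except $n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. With $L=\lceil\log n\rceil$, we use these parameters:

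| Symbol | Value | Role |
|---|---|---|
| $\varepsilon$ | $L^{-40}$ | size of a delay |
| $m$ | $L^{38}/2$ | frequency of the ripple |
| $\delta$ | $\varepsilon^{s+2}$ | amplitude of the ripple |
| $k$ | $L^7$ | number of delays used on each side of a cluster |
| $\ell$ | $L^2$ | distance beyond which symbols interact negligibly |
| $G$ | $L^{51}$ | time allowed for finding the delays |
| $\rho$ | $L^{-26}$ | radius of complex time shifts |

### 3.1 Two routes with a small delay

First replace $X^*$ by a field $X$ that is polynomial on $Q$ and within $\varsigma/4$ of $X^*$. Take it close enough that $\Lambda^*$ has a continuation $\Lambda\subset Q$. Fix a coding $(\Sigma,\pi,r)$ of $\Lambda$ and a Gibbs measure $\nu$. For an attractor, choose the $\nu$ that gives the physical measure.

Let $w^0,w^1$ be distinct admissible words with the same length, the same first symbol and the same last symbol. Either can replace the other in any walk. Let $\Omega$ be the set of walks in which one of them starts at position $0$. For $\omega\in\Omega$, let $\omega^{[b]}$ be the version with $w^b$ there. The *delay* is

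$$D(\omega)=\sum_{q\in\mathbb Z}\big(r(S^q\omega^{[1]})-r(S^q\omega^{[0]})\big).\tag{3.1}$$

The sum converges geometrically, and it depends only on the symbols outside the word.

Multiplying a field by a positive smooth function changes $r$ but leaves $\Sigma$ and $\pi$ unchanged. Keeping the same $\nu$ in (1.1) gives a Gibbs measure of the new flow. It is physical if the old one was, since time averages along the same orbits are merely reweighted.

**Lemma 3.2 (Delay Lemma).** *There are words $w^0,w^1$, a smooth function $p$ that is polynomial on $Q$, and $\lambda_0\in(0,1]$, all independent of $n$, such that the following holds. All the fields*

$$Y=\frac{\kappa X}{1+\lambda p},\qquad|\lambda|\le\lambda_0,\quad1\le\kappa\le1+\lambda_0,$$

*are within $\varsigma/2$ of $X^*$. For every large $n$ there is a $\lambda$ such that, for every $\kappa$, the delay of $Y$ satisfies*

$$\nu\{\omega\in\Omega:\ 1.5\varepsilon\le D(\omega)\le4\varepsilon\}\ge c\varepsilon.\tag{3.2}$$

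*Proof.* Fix a vertex $o$. Choose closed walks $A_1,A_2,A_3$ at $o$ that code three distinct periodic orbits, which is possible because the coding is finite-to-one. After taking powers, they have the same length. Let $T_j$ be their travel times under $X$. Choose $a\in\mathbb R^3\setminus\{0\}$ with

$$\sum_ja_j=0,\qquad\sum_ja_jT_j=0.$$

Let $P_j$ be the time integral of $p$ along $A_j$. The three orbits are disjoint, so polynomial approximation gives a $p$ with $\sum_ja_jP_j=1$. Cut $p$ off smoothly outside $Q$, and choose $\lambda_0$ small enough for the first assertion.

For large $K$, take

$$w^b=A_1^{n^b_1}A_2^{n^b_2}A_3^{n^b_3}\,o,$$

with positive integers satisfying $n^1_j-n^0_j=Ka_j+O(1)$ and $\sum_jn^1_j=\sum_jn^0_j$.

For $\kappa=1$, the return time of $Y$ is $r+\lambda\hat p$, where $\hat p(\omega)$ is the time integral of $p$ from $\pi\omega$ to $\pi S\omega$ under $X$. Hence the delay has the form $D_0+\lambda D_1$. Each word has a bounded number of junctions, so Hölder continuity gives, uniformly in $K$ and $\omega$,

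$$D_0=K\sum_ja_jT_j+O(1)=O(1),\qquad D_1=K+O(1).$$

Fix $K$ so large that $D_1>0$ and $|D_0/D_1|\le\lambda_0/2$ on $\Omega$. For each $\omega\in\Omega$ and small $\varepsilon$, the values $\lambda\in[-\lambda_0,\lambda_0]$ with $D_0+\lambda D_1\in[3\varepsilon,4\varepsilon]$ form an interval of length $\varepsilon/D_1$. By Fubini's theorem, some $\lambda$ works on a set of $\nu$-measure at least $c\varepsilon$. Finally, the factor $\kappa\in[1,2]$ divides all delays by $\kappa$. ∎

The remaining parameter $\kappa$ avoids resonance with the sampling interval. The proof is in Appendix A.

**Claim 3.3.** *For every $n$ and $\lambda$ there is a $\kappa\in[1,1+\lambda_0]$ for which $\mathbb E\,W_1(\mu_n,\mu)\le Cn^{-1/(16(d+1))}$.*

Fix these values of $\lambda$ and $\kappa$. From now on $\Phi$, $r$, $D$ and $\mu$ refer to $Y$. All constants are uniform over the compact family in Lemma 3.2. In particular, for $x\in\Lambda$, the map $u\mapsto\Phi^u(x)$ is holomorphic with bounded derivative on a fixed complex disc around $0$.

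### 3.2 The two flows

Take a non-periodic point of $\Lambda$ and a small flow box around it. Points of the box have the form $\Phi^\tau(\zeta)$, with $\zeta$ in a transversal disc and $|\tau|<3\tau_0$. Choose the box at positive distance from its image under $\Phi^1$. Define

$$h=\delta\,\chi(\zeta)\,\chi_1(\tau)\,e^{-L^2\tau^2}\sin(m\tau)$$

in the box, and $h=0$ outside. Here $\chi$ and $\chi_1$ are smooth cutoffs, with $\chi=1$ near the center of the disc and $\chi_1=1$ for $|\tau|\le2\tau_0$. Put

$$H_\pm(x)=\Phi^{\pm h(x)}(x),\qquad X_\pm=(H_\pm)_*Y,\qquad\mu_\pm=(H_\pm)_*\mu.$$

Since $\|h\|_{C^{s+1}}\le C\delta m^{s+1}\to0$, the maps $H_\pm$ are diffeomorphisms that tend to the identity in $C^{s+1}$. Together with Claim 3.3, this gives parts 1 and 2 of Theorem 3.1.

In the box, $\mu$ is the product of a transversal measure and $d\tau$. The maps $H_\pm$ change only $\tau$, so $\mu_\pm\ge\mu/2$. For $x$ in the box,

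$$F_\pm(x)=H_\pm\Phi^1H_\pm^{-1}(x)=\Phi^{1\mp h(x)+O(\delta^2m)}(x).$$

The field does not vanish near $\Lambda$, so $|F_+-F_-|\ge c|h|-C\delta^2m$ there. Since $m\gg L$, we have $\int|h|\,d\mu\ge c\delta/L$. This gives part 3.

It remains to prove part 4. Under the two systems, the data have the laws of

$$y_t=H_\pm(x_t)+\sigma\xi_t,$$

where from now on $(x_t)$ is a stationary sampled orbit of $(Y,\mu)$.

### 3.3 Uncertain choices cancel oscillations

#### 3.3.1 Warm up: Choices that do not affect each other

Let a bit $b$ take each value with probability at least $c$. Suppose it is observed through Gaussian densities $f_0,f_1$ whose means are a bounded distance apart. For $u,u'\ge0$,

$$|u+e^{\mathrm i\theta}u'|\le u+u'-\big(2-|1+e^{\mathrm i\theta}|\big)\min(u,u').$$

The two densities overlap by a constant amount, so

$$\big\|P(0)f_0+e^{\mathrm i\theta}P(1)f_1\big\|_1\le1-c\operatorname{dist}(\theta,2\pi\mathbb Z)^2.\tag{3.3}$$

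For independent bits observed separately, these factors multiply. An oscillating function of the total delay therefore has an exponentially small posterior mean.

#### 3.3.2 Choices that shift other observations

The next lemma preserves the product bound when every factor depends weakly, but analytically, on all the bits.

**Lemma 3.4 (Cancellation Lemma).** *Let $0\le d_i\le R/2$ for $1\le i\le N$. Let $g(z)$ and $g_{i,b}(z)$, for $b\in\{0,1\}$, be $L^1$-valued holomorphic functions near the polydisc $|z_i|\le R$. Assume that $g$ and the $N$ pairs $(g_{i,0},g_{i,1})$ are functions of $N+1$ disjoint groups of variables. Suppose that on the polydisc*

$$\|g\|_1\le A,\qquad\|g_{i,1}\|_1\le2,\qquad\|g_{i,0}+g_{i,1}\|_1\le a_i.$$

*Then, with $z^b=(b_id_i)_i$,*

$$\Big\|\sum_{b\in\{0,1\}^N}g(z^b)\prod_ig_{i,b_i}(z^b)\Big\|_1\le A\prod_i\Big(a_i+\frac{4d_i}R\Big).$$

*Proof.* By Cauchy's formula, the term indexed by $b$ is the average over the torus $|z_i|=R$ of

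$$g(z)\prod_i\frac{g_{i,b_i}(z)}{1-b_id_i/z_i}.$$

For fixed $z$, the sum over $b$ factorizes as

$$g(z)\prod_i\Big(g_{i,0}(z)+\frac{g_{i,1}(z)}{1-d_i/z_i}\Big).$$

The $L^1$ norms multiply, and $|(1-d_i/z_i)^{-1}-1|\le2d_i/R$. ∎

### 3.4 The observations are indistinguishable

*Proof of Theorem 3.1, part 4.*

**Step 1: Few observations depend on the sign.** Let $\gamma$ and $\gamma_0$ be the centered Gaussian densities on $\mathbb R^d$ with covariances $\sigma^2I$ and $(1-\delta)\sigma^2I$. For $|w|\le C\delta$ and all $y$,

$$\frac{\gamma(y-w)}{\gamma_0(y)}\ge(1-\delta)^{d/2}e^{-|w|^2/(2\sigma^2\delta)}\ge1-\eta,\qquad\eta=C_1\delta.$$

We may therefore generate the data as follows. *Mark* each time with probability $\eta$, independently of the other times and of the orbit. An unmarked observation has density $\gamma_0(y-x_t)$. A marked one has density

$$\eta^{-1}\big[\gamma(y-H_\pm x_t)-(1-\eta)\gamma_0(y-x_t)\big].\tag{3.4}$$

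Both densities are $(C/\eta)$-Lipschitz in $x_t$ as elements of $L^1$.

Link two marks if they are at most $3G$ apart, and call the connected components *clusters*. The probability that some cluster has more than $L$ marks is at most $(n+1)(3G\eta)^L\le1/n$.

Fix a pattern of marks with no such cluster, and change the sign in (3.4) one cluster at a time. It suffices to show that each change moves the law of the data by $O(n^{-7})$, whatever signs the other clusters have.

Fix the cluster. By stationarity, shift time so that its first mark is at $3G$, and define $W$ so that its last mark is at $W-3G$. Then $W\le CL^{52}$, and $[0,W]$ contains no other marks. If this window extends beyond the data, add unmarked observations to fill it. This can only increase the total variation distance. Represent the state at time $0$ by $(v,\omega)$ as in (1.1).

**Step 2: Finding the switches.** For $1\le i\le L^{48}$, place a *left slot* and a *right slot* at the symbolic positions

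$$\lceil G/\bar r\rceil+4\ell i\qquad\text{and}\qquad\lceil(W-2G)/\bar r\rceil+4\ell i.$$

Let $\tilde D$ approximate $D$ within $C\vartheta^\ell$ using only the $\ell$ symbols on each side of the word. A slot $q$ is *active* if $S^q\omega\in\Omega$ and $\tilde D(S^q\omega)\in[\varepsilon,5\varepsilon]$. The first $k$ active left slots and the first $k$ active right slots are the *switches* $q_1<\dots<q_{2k}$. Let $d_i=\tilde D(S^{q_i}\omega)$.

For $b\in\{0,1\}^{2k}$, let $\omega^b$ be the walk with $w^{b_i}$ at switch $i$. All these walks have the same switches and the same $d_i$. We claim that, except with negligible probability, the following hold.

(a) All $2k$ switches exist.

(b) The time $R_q(\omega^0)$ lies in $[G/2,2G]$ for each left slot $q$, and in $[W-5G/2,W-G]$ for each right slot $q$.

(c) For all integers $\xi,j$ with $|\xi|\le n^{10}$ and $1\le|j|\le L^2$, at least $k/4$ of the angles

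$$\theta_i=(\xi+jm)d_i\quad(i\le k),\qquad\theta_i=\xi d_i\quad(i>k)\tag{3.5}$$

are at distance at least $1/(4L^2)$ from $2\pi\mathbb Z$.

The law of $\omega$ is at most $C\nu$, so we may work under $\nu$. The blocks of symbols inspected at different slots are at least $\ell$ apart. By (G1), their joint law is within negligible distance of an i.i.d. law. By (3.2), each side has at least $cL^8$ active slots in expectation, and Chernoff's bound gives (a).

Property (b) follows from (G3). Indeed, $G^2/W\ge cL^{50}$, each group of slots occupies $o(G)$ positions, and resetting the switches changes each $R_q$ by $O(k)$.

For (c), note that the $d_i$ are i.i.d. in the independent model. For every possible value of $d_i$,

$$\frac1{2L^2}\le|j|md_i\le2.5<\pi.$$

Thus at least one of $\xi d_i$ and $(\xi+jm)d_i$ is at distance at least $1/(4L^2)$ from $2\pi\mathbb Z$. One of these two events has probability at least $1/2$. On the corresponding side, it occurs at least $k/4$ times, except with probability $e^{-k/8}$. A union bound over $(\xi,j)$ gives (c).

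We now condition on $(v,\omega^0)$ satisfying (a)–(c). Only $b$ remains random. By (G2), flipping one bit changes the log-probability of $b$ by a bounded amount, and this amount depends negligibly on the other bits. The weight $r(\omega^b)$ in (1.1) also depends negligibly on $b$. Hence, at negligible cost in total variation, we may assume that $b$ has a product law $P=\bigotimes_iP_i$ with $P_i(0),P_i(1)\ge c$.

**Step 3: How the switches move the orbit.** Let $x_t^b$ be the sampled orbit given by $(v,\omega^b)$. Let $I_i$ be the set of sample times at which the orbit of $\omega^0$ is between its returns $q_i-\ell$ and $q_i+\ell$. These sets are disjoint and have size $O(\ell)$. By (b), they lie in $[0,W]$, with the first $k$ before the cluster and the last $k$ after it.

For $z\in\mathbb C^{2k}$, let $u_t(z)$ be the sum of the $z_i$ for which $I_i$ lies entirely before $t$. Write $z^b=(b_id_i)_i$, and let $e_i$ be the $i$-th unit vector. Up to negligible errors,

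$$x_t^b=\begin{cases}\Phi^{-u_t(z^b)}(x_t^0)&\text{if }t\notin\bigcup_iI_i,\\[2pt]\Phi^{-u_t(z^b)}(x_t^{b_ie_i})&\text{if }t\in I_i.\end{cases}\tag{3.6}$$

To see the first line, let $q$ be the last return of $\omega^0$ before the sample time $t$. The walks $S^q\omega^b$ and $S^q\omega^0$ agree within distance $\ell/2$ of the origin, so their images under $\pi$ are negligibly close. Changing the switches one at a time and using (3.1) gives

$$R_q(\omega^b)-R_q(\omega^0)=u_t(z^b)+O(k\vartheta^{\ell/2}).$$

The offset $v\,r(\omega^b)$ changes negligibly, and it remains only to flow for a bounded time. The second line follows by comparing $\omega^b$ with $\omega^{b_ie_i}$ in the same way. By the Lipschitz bound in Step 1, we may treat (3.6) as exact.

For $t\in I_i$, the same comparison gives $|x_t^{e_i}-x_t^0|\le C\vartheta^{|q-q_i|}+C\varepsilon$. Consequently,

$$\sum_{t\in I_i}|x_t^{e_i}-x_t^0|^2\le C.\tag{3.7}$$

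Put $U=\sum_{i\le k}b_id_i$ and $V=\sum_{i\le2k}b_id_i$. The conditional density of the data is

$$f_\pm=f_{\rm past}\sum_bP(b)\,f_{\rm win}(b)\,f^\pm_{\rm cl}(U)\,f_{\rm fut}(V).$$

The four factors are probability densities in disjoint variables. They describe the times before $0$, the unmarked times in $[0,W]$, the cluster, and the times after $W$.

**Step 4: Two Fourier expansions.** The map $V\mapsto f_{\rm fut}(V)\in L^1$ is $n^2$-Lipschitz on $[0,\pi]$. Extend it evenly and periodically. Its Fejér mean of order $n^{10}$ approximates it within $n^{-7}$ and has the form

$$\sum_{|\xi|\le n^{10}}B_\xi e^{\mathrm i\xi V},\qquad\|B_\xi\|_1\le1.$$

Next let $t$ be a mark of the cluster. If $x_t^0$ lies in the box and has coordinates $(\tau,\zeta)$ with $|\tau|\le\tau_0$, set

$$h_t(U,\alpha)=\delta\chi(\zeta)e^{-L^2(\tau-U)^2}\sin(m\tau-\alpha).$$

Otherwise set $h_t=0$. In both cases $h(\Phi^{-U}x_t^0)=h_t(U,mU)$ up to a negligible error. Define

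$$K(U,\alpha)=\prod_{t\text{ in the cluster}}\eta^{-1}\Big[\gamma\big(y_t-\Phi^{-U+h_t(U,\alpha)}x_t^0\big)-(1-\eta)\gamma_0\big(y_t-\Phi^{-U}x_t^0\big)\Big].$$

Up to negligible errors, $f^+_{\rm cl}=K(U,mU)$ and $f^-_{\rm cl}=K(U,mU+\pi)$.

The function $K$ is $2\pi$-periodic in $\alpha$. For complex arguments with $|U|\le\rho$ and $|\operatorname{Im}\alpha|\le1$, we have $|h_t|\le C\delta$. So $K$ is holomorphic there, and (2.1) gives $\|K\|_1\le(C/\eta)^L$. Its Fourier coefficients in $\alpha$ therefore satisfy

$$\|K_j(U)\|_1\le e^{CL\log L-|j|}.\tag{3.8}$$

The even coefficients, including $j=0$, cancel in the difference:

$$K(U,mU)-K(U,mU+\pi)=2\sum_{j\text{ odd}}K_j(U)e^{\mathrm ijmU}.$$

By (3.8), the terms with $|j|>L^2$ are negligible. Also, $\xi V+jmU=\sum_i\theta_ib_i$ with the angles (3.5). Hence

$$\|f_+-f_-\|_1\le Cn^{-7}+2\sum_{|\xi|\le n^{10}}\ \sum_{1\le|j|\le L^2}\Big\|\sum_bP(b)\,e^{\mathrm i\sum_i\theta_ib_i}f_{\rm win}(b)K_j(U)\Big\|_1.\tag{3.9}$$

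**Step 5: Cancellation.** Fix $(\xi,j)$. We apply Lemma 3.4 with $N=2k$ and $R=\rho/(2k)$, so that $|u_t(z)|\le\rho$ on the polydisc. Take

$$g_{i,b}(z)=P_i(b)\,e^{\mathrm i\theta_ib}\prod_{t\in I_i}\gamma_0\big(y_t-\Phi^{-u_t(z)}x_t^{be_i}\big).$$

Let $g(z)$ be the product of $K_j(\sum_{i\le k}z_i)$ and the factors $\gamma_0(y_t-\Phi^{-u_t(z)}x_t^0)$ for the remaining unmarked times in $[0,W]$.

Since $W\rho^2\le C$, the bounds (2.1) and (3.8) give $\|g\|_1\le e^{CL\log L}$. Similarly $\|g_{i,1}\|_1\le2$.

At $z=0$, the bound (3.7) lets us apply (3.3). Moving to any other point of the polydisc changes the means in $I_i$ by at most $C\rho\sqrt\ell$ in Euclidean norm. By (2.2),

$$\|g_{i,0}+g_{i,1}\|_1\le1-c\operatorname{dist}(\theta_i,2\pi\mathbb Z)^2+C\rho\sqrt\ell.$$

By Lemma 3.4 and property (c), each norm in (3.9) is at most

$$\exp\Big(CL\log L-\frac{ck}{L^4}+Ck\rho\sqrt\ell+\frac{Ck^2\varepsilon}\rho\Big).$$

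Our parameters give $k/L^4=L^3$, $k\rho\sqrt\ell=L^{-18}$ and $k^2\varepsilon/\rho=1$. So the bound is $e^{-cL^3}$, and the double sum in (3.9) is negligible.

Each cluster thus contributes $O(n^{-7})$. Summing over at most $n+1$ clusters and adding the probability of an oversized cluster proves part 4. ∎

## 4 Minimax Bounds for Learning Chaotic Flows

Let $\mathcal S_n$ be the class of systems satisfying parts 1 and 2 of Theorem 3.1. Let $\mathcal R_n$ be the infimum, over all estimators, of the largest risk on $\mathcal S_n$.

For any function $\hat F$, part 3 gives

$$\int|\hat F-F_+|\,d\mu_++\int|\hat F-F_-|\,d\mu_-\ \ge\ \frac12\int|F_+-F_-|\,d\mu\ \ge\ c(\log n)^{-40s-81}.$$

Integrate this inequality against the minimum of the two data densities, which has mass at least $1-C/n$ by part 4. It follows that every estimator has risk at least $c(\log n)^{-40s-81}$ on one of the two systems.

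For the other direction, a corrected least squares fit suffices. Appendix B shows that it has risk $O((\log\log n/\log n)^s)$ on all explored systems with bounded $C^s$ norm. We obtain the following theorem.

**Theorem 4.1 (Minimax Rate Theorem).** *Let $X^*$ have finite $C^s$ norm and a chaotic set in $Q$. For all $\sigma,\Delta,\varsigma>0$, there are $c,C>0$ such that for all large $n$,*

$$c\,(\log n)^{-40s-81}\ \le\ \mathcal R_n\ \le\ C\Big(\frac{\log\log n}{\log n}\Big)^s.$$

**Remark 4.2.** If $X^*$ is polynomial on $Q$, we may take $X=X^*$ in Section 3.1. Then $X_\pm$ are obtained by multiplying $X^*$ by positive functions. So the lower bound holds even if the learner is given every orbit as a curve and has to estimate only the speed.

## 5 Further Discussions

### 5.1 The role of continuous time

The proof shifts orbit segments along the flow. In this direction, errors neither grow nor shrink. A small displacement therefore stays too small to see, while many such displacements accumulate and blur the ripple. Uniformly hyperbolic maps have no such direction, and our lower bound makes no claim about them.

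### 5.2 Identification and forecasting

Our two systems produce almost the same data, so a good forecaster of the noisy observations of one is also good for the other. The theorem concerns recovery of the law. It shows that matching the full distribution of a long noisy trajectory can leave a logarithmic error in the learned dynamics. It does not apply to a correctly specified parametric model, which need not contain our ripples.

### 5.3 What remains open

We have not optimized the exponent $40s+81$, and the exact power of $\log n$ is open. The Lorenz equations contain horseshoes [Tuc02], so Theorem 4.1 applies to Gibbs measures on those sets. The Lorenz attractor itself is not uniformly hyperbolic, and we have not proved the lower bound for its physical measure.

## A Proof of Claim 3.3

Let $\Psi$ be the flow with $\kappa=1$. Then $x_t=\Psi^{\kappa t}x_0$, and $\mu$ does not depend on $\kappa$. For $a\in\mathbb Z^d$ with $|a|_\infty\le N$, let $f_a$ be the function $e^{\mathrm i\pi a\cdot x/2}$ minus its $\mu$-mean.

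The integral of $f_a$ over one return is a function on $\Sigma$ with $\nu$-mean zero and Hölder norm $O(N)$. By decay of correlations, its sum over $j$ consecutive returns has $L^2$ norm $O(N\sqrt j)$. A time interval of length $T\ge1$ consists of $O(\sqrt T)$ blocks of $\lceil\sqrt T\rceil$ returns, plus a remainder of length $O(\sqrt T)$. Hence

$$\mathbb E\Big|\frac1T\int_0^Tf_a(\Psi^ux_0)\,du\Big|\le CNT^{-1/4}.$$

Averaging $\mathbb E[f_a(x_j)\overline{f_a(x_0)}]$ over $\kappa\in[1,1+\lambda_0]$ replaces $f_a(x_j)$ by a time average over an interval of length $\lambda_0|j|$. The result is therefore $O(N|j|^{-1/4})$ for $j\ne0$. Summing over pairs of times gives

$$\operatorname{avg}_\kappa\mathbb E|\mu_n(f_a)|^2\le CNn^{-1/4}.$$

A 1-Lipschitz function on $Q$ that vanishes at the origin extends to a $C$-Lipschitz function of period $4$. Its Fejér mean of order $N$ has bounded coefficients and error $O(N^{-1/2})$. Thus

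$$\operatorname{avg}_\kappa\mathbb E\,W_1(\mu_n,\mu)\le CN^{-1/2}+CN^{d+1/2}n^{-1/8}.$$

Take $N=\lceil n^{1/(8(d+1))}\rceil$, and choose a $\kappa$ that does at least as well as the average. ∎

## B The Upper Bound

The $C^s$ norm of $F$ on $Q$ is bounded over the class. By Jackson's theorem, some polynomial map $P^*$ of degree at most $M$ satisfies $\sup_Q|P^*-F|\le CM^{-s}$.

Let $\mathcal P$ be the set of polynomial maps of degree at most $M$ that are bounded on $Q$ by a fixed constant, chosen so that $P^*\in\mathcal P$. Expanding in Chebyshev polynomials shows that their monomial coefficients have absolute sum at most $C^M$. So the loss

$$\mathcal L(P)=\int|P-F|^2d\mu$$

is a linear combination of the moments $\int x^aF(x)^{a'}d\mu$ with $|a|+|a'|\le2M$. The coefficients are known to the learner and have absolute sum at most $C^M$.

Let $\mathrm{He}_a$ be the scaled Hermite polynomial with $\mathbb E\,\mathrm{He}_a(x+\sigma\xi)=x^a$. Estimate each moment by

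$$\frac1n\sum_{t<n}\mathrm{He}_a(y_t)\,\mathrm{He}_{a'}(y_{t+1}),$$

and let $\hat{\mathcal L}$ be the resulting estimate of the loss.

Given the orbit, the summands have means $x_t^aF(x_t)^{a'}$ and second moments at most $(CM)^{CM}$. Non-adjacent summands are independent. The function $x^aF(x)^{a'}$ is $CM$-Lipschitz on the support of $\mu$, so its $\mu_n$-average differs from its $\mu$-average by at most $CM\,W_1(\mu_n,\mu)$. Summing over the polynomially many moments gives

$$\mathbb E\sup_{P\in\mathcal P}|\hat{\mathcal L}(P)-\mathcal L(P)|\le(CM)^{CM}n^{-\beta}.$$

For $M=\lfloor c\log n/\log\log n\rfloor$ with $c$ small, this is at most $n^{-\beta/2}$. A minimizer $\hat F$ of $\hat{\mathcal L}$ over $\mathcal P$ therefore satisfies

$$\mathbb E\,\mathcal L(\hat F)\le CM^{-2s}+2n^{-\beta/2}.$$

By the Cauchy–Schwarz inequality, its risk is $O(M^{-s})$. ∎
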